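# Substitutes for the uniform distribution on an infinite dimensional ball, with implications for stochastic search

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines which infinite dimensional balls carry a substitute for the uniform distribution, in a sense dictated by Monte Carlo search. Let $\Theta$ be the closed unit ball of an infinite dimensional real Banach space $B$. Let $Y_1,Y_2,\dots$ be i.i.d., let $\lambda_n\uparrow\infty$, and fix $\gamma>0$. Given a seminorm $\rho$, one would like to have, with probability one,

$$\sup_{\theta\in\Theta}\ \min_{i\le\lambda_n}\rho(Y_i-\theta)\le n^{-\gamma}\quad\text{for all large } n. \tag{1.1}$$

In the language of Millar (1988), the sample then hits every $\gamma$-funnel. Millar showed that when $\rho$ is the norm of $B$ this fails, even at individual points, whatever the law of the $Y_i$ and whatever the $\lambda_n$. He traced the failure to the absence of a uniform distribution on $\Theta$.

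Often the distance that matters to a statistical criterion is weaker than the norm describing the parameter set. Suppose $\Theta$ has finite metric entropy $H_\rho(\varepsilon)$ for $\rho$. Then (1.1) requires $\log\lambda_n\ge H_\rho(2n^{-\gamma})$, and a law spread over $\rho$-nets comes close to this bound. Such a law has to be rebuilt for every $\rho$, whereas a uniform distribution should be chosen once and for all. Call the law of $Y$ *$s$-uniform* if, for **every** continuous seminorm $\rho$,

$$H_\rho(\varepsilon)=O(\varepsilon^{-s})\quad\text{implies}\quad \inf_{\theta\in\Theta}P\{\rho(Y-\theta)\le\varepsilon\}\ge\exp\{-O(\varepsilon^{-s})\}. \tag{1.2}$$

Here $Y$ may be a generalized random element, as white noise is.

The main result answers the existence question for every $B$ and every $s>0$. Write $L_0$ for a space of random variables under convergence in probability.

| Exponent | An $s$-uniform law exists if and only if |
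|---|---|
| $0<s<1$ | the dual $B^*$ embeds in $L_0$ |
| $1\le s<2$ | $B$ is isomorphic to a Hilbert space |
| $s\ge2$ | $B$ is finite dimensional |

The alternative in the first line is sharp. If $B^*$ embeds in $L_0$, one scale mixture of stable laws is $s$-uniform for all $s<1$. If it does not, then for every law and all $\lambda_n$ and $\gamma$, some funnel is missed for a seminorm whose entropy is only $O(\log^2(1/\varepsilon))$. For instance, when $s<1$ the ball of $L_p$ has an $s$-uniform law exactly when $p\ge2$.

Section 2 gives the definitions, the statistical consequences and the earlier work. Section 3 states the theorems and constructs the laws. Section 4 proves the converses.

## 2. Search laws and some statistical implications

A *gauge* is a continuous seminorm $\rho$ on $B$ for which $\Theta$ is totally bounded. Its entropy $H_\rho(\varepsilon)$ is the logarithm of the least number of closed $\rho$-balls of radius $\varepsilon$, centred in $\Theta$, that cover $\Theta$. By Schauder's theorem, the gauges are the seminorms $\rho=\sup_k|\xi_k|$ with $\{\xi_k\}$ a relatively compact sequence in $B^*$.

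A *search law* is a linear map $Y$ from $B^*$ to the random variables on some probability space, continuous in probability. A $B$-valued random variable is a special case. Put

$$\rho(Y-\theta)=\sup_k|Y(\xi_k)-\xi_k(\theta)|\in[0,\infty],\qquad p_Y(\rho,\varepsilon)=\inf_{\theta\in\Theta}P\{\rho(Y-\theta)\le\varepsilon\}.$$

Two sequences defining $\rho$ have the same closed absolutely convex hull, so the choice affects $\rho(Y-\theta)$ only on a null set. This gives (1.2) its precise meaning. Taking a maximal $2\varepsilon$-separated subset of $\Theta$ shows that every search law satisfies

$$p_Y(\rho,\varepsilon)\le\exp\{-H_\rho(2\varepsilon)\}. \tag{2.1}$$

Call $Y$ an *embedding* if $Y(\xi_j)\to0$ in probability only when $\|\xi_j\|\to0$. Equivalently, for some $\delta>0$,

$$P\{|Y(\xi)|>\delta\|\xi\|\}\ge2\delta\quad\text{for all }\xi\ne0. \tag{2.2}$$

To say that $B^*$ *embeds in $L_0$* means that such a $Y$ exists.

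Suppose that $Y$ is $s$-uniform and $H_\rho(\varepsilon)=O(\varepsilon^{-s})$. Let $\varepsilon=n^{-\gamma}/2$. The chance that some point of a minimal $\varepsilon$-net has none of $Y_1,\dots,Y_{\lambda_n}$ within $\varepsilon$ is at most $\exp\{H_\rho(\varepsilon)-\lambda_np_Y(\rho,\varepsilon)\}$. By Borel–Cantelli, (1.1) holds with

$$\log\lambda_n=O(n^{\gamma s}). \tag{2.3}$$

When $H_\rho(\varepsilon)$ has exact order $\varepsilon^{-s}$, even a grid designed for $\rho$ cannot improve this order.

For example, let $\hat D_n$ be a minimum distance criterion with $|\hat D_n(\theta)-\hat D_n(\theta')|\le n^{1/2}\rho(\theta-\theta')$. Move each $Y_i$ to a point of $\Theta$ that is nearest to within $n^{-\gamma}$. By (1.1), the minimum of $\hat D_n$ over these points is eventually within $3n^{1/2-\gamma}$ of $\inf_\Theta\hat D_n$. The move depends on $\rho$, but the sample does not.

**Example 2.1.** Let $B=c_0$, so that $\Theta$ is a cube. Hölder balls have this shape in wavelet coordinates. The obvious search law has independent coordinates uniform on $[-1,1]$. It is not an embedding, since the average of $j$ coordinates is a functional of norm one whose value tends to zero. By Theorem 3 below, it misses funnels for arbitrarily large $\lambda_n$. By Theorem 2, independent standard *Cauchy* coordinates are $s$-uniform for every $s<1$.

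**Example 2.2.** Stable variables embed the duals of $L_p$, $2\le p\le\infty$, and of $C[0,1]$ in $L_0$. A Banach space that embeds in $L_0$ has cotype 2, which excludes the duals of infinite dimensional $L_p$ with $1\le p<2$. It also excludes the dual of the space of signed measures on $R^d$ under total variation, where Millar's elliptical distributions live.

**Example 2.3.** Let $T\theta$ be observed in white noise of level $n^{-1/2}$, where $T$ is a compact linear operator into a Hilbert space. Put $\rho(\theta)=\|T\theta\|$, and suppose $H_\rho(\varepsilon)=O(\varepsilon^{-s})$. With $\varepsilon_n=n^{-1/(2+s)}$, (1.2) reads $p_Y(\rho,\varepsilon_n)\ge\exp(-Cn\varepsilon_n^2)$. This is the prior mass condition of Ghosal, Ghosh and van der Vaart (2000), at the rate given by the entropy. If $B^*$ embeds in $L_0$, one prior therefore meets that condition at every $\theta\in\Theta$, for every such $T$ with $s<1$.

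Priors on nets, tailored to one distance, appear in the paper just cited. For Hilbert balls, (1.2) with $s<2$ follows from the theorem of Kuelbs and Li (1993) and Li and Linde (1999) by rescaling a Gaussian measure; compare van der Vaart and van Zanten (2007). Sufficiency in the second line of the table is thus known.

Stable laws were connected with entropy by Li and Linde (2004) and by Aurzada, Lifshits and Linde (2009). These papers treat centred balls. The latter explains that an entropy bound does not in general give a lower bound on the probability, and obtains one under a stronger $L_\infty$ entropy hypothesis. Agapiou and Castillo (2024) use heavy tailed series priors to adapt to unknown smoothness. I know of no earlier classification of the balls satisfying (1.2).

## 3. Covering a ball in all weak norms by one random sample

From now on $B$ may have any dimension.

**Theorem 1.** *Let $s>0$. The ball $\Theta$ has an $s$-uniform search law if and only if one of the following holds:*

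(i) *$s<1$ and $B^*$ embeds in $L_0$;*

(ii) *$1\le s<2$ and $B$ is isomorphic to a Hilbert space;*

(iii) *$s\ge2$ and $B$ is finite dimensional.*

Both halves of (i) hold in a stronger form.

**Theorem 2.** *Suppose $B^*$ embeds in $L_0$. There is a search law $Y$ such that, for every $s\in(0,1)$, every gauge $\rho$, every $\varepsilon>0$ and every real $n\ge1$,*

$$H_\rho(t\varepsilon)\le nt^{-s}\ \text{ for all }0<t\le1\qquad\text{implies}\qquad p_Y(\rho,\varepsilon)\ge e^{-Cn}. \tag{3.1}$$

*The constant $C$ depends only on $s$ and $B$. If $B^*$ is a subspace of an $L_1$ space, one may take the Cauchy law $Ee^{iY(\xi)}=e^{-\|\xi\|}$.*

**Theorem 3.** *Let $Y$ be a search law that is not an embedding, and let $Y_1,Y_2,\dots$ be independent copies. For any integers $\lambda_n\uparrow\infty$ and any $\gamma>0$, there are a gauge with $H_\rho(\varepsilon)=O(\log^2(1/\varepsilon))$ and a point $\theta\in\Theta$ such that*

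$$n^\gamma\min_{i\le\lambda_n}\rho(Y_i-\theta)\to\infty\quad a.s.$$

Theorem 2 is proved here, and the other two in section 4.

A *body* is a compact symmetric convex set in $R^m$ with nonempty interior. Write $S^\circ$ for its polar and $h_S$ for its support function. Let $D$ be the Euclidean unit ball, $G$ a standard normal vector, and $N(K,L)$ the least number of translates of $L$ that cover $K$. Constants $c,C$ may change from line to line, and do not depend on $m$ or $n$. We use three known facts; for the first two see Ledoux and Talagrand (1991).

**(A)** (Sudakov, Dudley.) If $S\subset rD$ is a body and $t>0$, then
$$ct\sqrt{\log N(S,tD)}\le Eh_S(G)\le C\int_0^r\sqrt{\log N(S,uD)}\,du.$$

**(B)** (Anderson, Cameron–Martin.) If $S$ is closed, symmetric and convex, then
$$e^{-|w|^2/2}P\{G\in S\}\le P\{G\in w+S\}\le P\{G\in S\}.$$
Decreasing the covariance does not decrease the probability of $S$.

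**(C)** There are universal constants $a,b\ge1$ such that
$$\log N(K,aL)\le b\log N(L^\circ,K^\circ)$$
whenever one of the bodies $K,L$ is an ellipsoid (Artstein, Milman and Szarek, 2004). The same holds if one of them is the unit ball of a K-convex space, with $a,b$ depending only on the K-convexity constant (Artstein, Milman, Szarek and Tomczak-Jaegermann, 2004). Some restriction on the bodies is necessary (OpenAI, 2026).

**Proof of Theorem 2.** We need two lemmas. The first places an ellipsoid halfway between two arbitrary bodies.

**Lemma 3.1.** *Let $0<s<1$ and $n\ge1$, and let $K,L$ be bodies with*

$$\log N(K,tL)\le nt^{-s},\qquad0<t\le1. \tag{3.2}$$

*After one invertible linear map is applied to both bodies,*

$$\log N(K,t\sqrt nD)\le Cnt^{-2s},\qquad\log N(nL^\circ,t\sqrt nD)\le Cnt^{-2s},\qquad0<t\le1, \tag{3.3}$$

*where $C$ depends only on $s$.*

For $K=L$ and $n$ of order $m$, this is the ellipsoid of Milman (1986); see Pisier (1989, chapter 7) for its regular version. Here the dimension may be arbitrarily large compared with $n$. The proof is deferred to the end of the section. The second lemma is a form of the Kuelbs–Li argument.

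**Lemma 3.2.** *Let $n\ge1$, $0<r<2$, and let $S$ be a body with $\log N(S,t\sqrt nD)\le C_0nt^{-r}$ for $0<t\le1$. Then $P\{h_S(G)\le Cn\}\ge e^{-Cn}$, where $C=C(C_0,r)$.*

*Proof.* Let $S_0=S\cap\sqrt nD$. By (A), $Eh_{S_0}(G)\le Cn$. Since $S_0^\circ\subset S^\circ+n^{-1/2}D$, the vector $G$ lies in $2C(nS^\circ+\sqrt nD)$ with probability at least $1/2$. By (C),
$$\log N(\sqrt nD,anS^\circ)\le b\log N(S,\sqrt nD)\le bC_0n.$$
So some translate of $2C(1+a)nS^\circ$ has probability at least $\frac12e^{-bC_0n}$. By (B), so does the centred set. ∎

*Step 1: construction of $Y$.* We use Nikishin's theorem (Wojtaszczyk, 1991, III.H). It says that for a search law $Y_0$ and $\delta>0$, there are an event $\Omega_\delta$ of probability at least $1-\delta$ and a constant $C$ with
$$P(\Omega_\delta\cap\{|Y_0(\xi)|>t\|\xi\|\})\le C/t\quad\text{for all }\xi\text{ and }t>0.$$
If $Y_0$ satisfies (2.2), it follows that $\xi\mapsto Y_0(\xi)1_{\Omega_\delta}$ is an isomorphism into $L_{1/2}$.

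More generally, take any $\alpha\in(0,2]$ for which $B^*$ is isomorphic to a subspace of an $L_\alpha$ space. Integration against a symmetric $\alpha$-stable random measure gives a search law $X$ with
$$Ee^{iX(\xi)}=e^{-q(\xi)^\alpha},\qquad\|\xi\|\le q(\xi)\le\Delta\|\xi\|,$$
for some $\Delta<\infty$. Let $J$ be independent of $X$, with $P\{J=j\}=2^{-j}$ for $j\ge1$, and put

$$Y=J^{1/\alpha-1}X. \tag{3.4}$$

When $\alpha=1$ the random factor disappears. Constants below depend only on $s,\alpha,\Delta$.

*Step 2: reduction to finite dimensions.* Let $K,L$ satisfy (3.2). Let $Z$ be a symmetric $\alpha$-stable vector in $R^m$ with characteristic function $e^{-\psi}$, where

$$n\,(h_K(u)/n)^\alpha\le\psi(u)\le n\,(\Delta h_K(u)/n)^\alpha. \tag{3.5}$$

We shall prove that, for some $C_*\ge1$,

$$P\{Z\in x+C_*L\}\ge e^{-Cn}\quad\text{for every }x\in K. \tag{3.6}$$

To see that this suffices, assume the hypothesis of (3.1), with $\rho=\sup_k|\xi_k|$. Let $K$ be the closure of the image of $\Theta$ under $(\xi_1,\dots,\xi_m)$, and work in its linear span. Let $L$ be the section of the cube $[-\varepsilon/C_*,\varepsilon/C_*]^m$ by that span. Put $j=\lceil C_*n\rceil$ and $Z=j^{1/\alpha-1}(X(\xi_k))_{k\le m}$. By linearity, $Z$ lies in the span.

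Both (3.2) and (3.5) hold with $j$ in place of $n$. So (3.6) gives
$$P\Big\{\max_{k\le m}|Y(\xi_k)-\xi_k(\theta)|\le\varepsilon\Big\}\ge2^{-j}e^{-Cj}\quad\text{for all }\theta\in\Theta.$$
Letting $m\to\infty$ yields (3.1).

Statement (3.6) is invariant under linear maps, so we may assume (3.3). Since $2s<2$, Lemma 3.2 applies to $K$ and to $nL^\circ$:

$$P\{h_K(G)\le Cn\}\ge e^{-Cn},\qquad P\{G\in C_1L\}\ge e^{-Cn}. \tag{3.7}$$

*Step 3: a favourable event for the random covariance.* By the series representation of stable vectors (Ledoux and Talagrand, 1991, chapter 5), we may write $Z=\Sigma^{1/2}G$, with $\Sigma$ a random positive semidefinite matrix independent of $G$. Put $Q(u)=\langle\Sigma u,u\rangle$, so that

$$Ee^{-Q(u)/2}=e^{-\psi(u)}. \tag{3.8}$$

Write $E_G$ and $P_G$ for integration over $G$ alone. Let $d=E_Ge^{-Q(G)/2}=\det(I+\Sigma)^{-1/2}\le1$. By (3.8), (3.5) and (3.7),
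$$Ed=Ee^{-\psi(G)}\ge2e^{-C_2n}$$
for a suitable $C_2$. Hence $P\{d\ge e^{-C_2n}\}\ge e^{-C_2n}$.

By (3.3) there is a set $\Lambda$ of at most $e^{Cn}$ points with $nL^\circ\subset\Lambda+\sqrt nD$. Define
$$F=\psi-Q/2,\qquad U=\sum_{v\in\Lambda}E_G\,e^{F(v+G)}.$$
By (3.8), $EU=|\Lambda|$. Markov's inequality now gives $C_3$ such that the event
$$\mathcal E=\{d\ge e^{-C_2n},\ U\le e^{C_3n}\}$$
has probability at least $\frac12e^{-C_2n}$. This event depends only on $\Sigma$.

*Step 4: on $\mathcal E$, the covariance reaches every point of $K$.* Fix $\Sigma$ in $\mathcal E$. Let $u\in nL^\circ$ satisfy $Q(u)\le n$, and choose $v\in\Lambda$ with $|u-v|^2\le n$. Shifting $G$ and using Cauchy–Schwarz,
$$E_Ge^{F(u+G)/2}=E_G\big[e^{F(v+G)/2}e^{\langle u-v,G\rangle-|u-v|^2/2}\big]\le U^{1/2}e^{n/2}.$$

For a lower bound, note that $Q(u\pm G)\le2n+2Q(G)$, and that at least one of $h_K(u\pm G)$ is at least $h_K(u)$. The symmetry of $G$ and (3.5) give
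$$E_Ge^{F(u+G)/2}\ge\frac d2\exp\Big\{\frac n2\big(h_K(u)/n\big)^\alpha-\frac n2\Big\}.$$
Comparing the two bounds shows that $h_K(u)\le C_4n$.

By homogeneity, $h_K(u)\le C_4\big(h_L(u)+\sqrt{nQ(u)}\big)$ for all $u$. In terms of sets,

$$K\subset C_4L+C_4\sqrt n\,\Sigma^{1/2}D. \tag{3.9}$$

*Step 5: the chance of hitting a ball about $x$.* Stay on $\mathcal E$ and let $x\in K$. By (3.9), $x\in\Sigma^{1/2}w+C_4L$ for some $w$ with $|w|\le C_4\sqrt n$. By (B),
$$P_G\{\Sigma^{1/2}G\in x+(C_1+C_4)L\}\ge e^{-C_4^2n/2}\,P_G\{\Sigma^{1/2}G\in C_1L\}.$$
Insert the factor $e^{-Q(G)/2}\le1$ in the last probability, and use (B) again:
$$P_G\{\Sigma^{1/2}G\in C_1L\}\ge d\,P_G\{\Sigma^{1/2}(I+\Sigma)^{-1/2}G\in C_1L\}\ge d\,P\{G\in C_1L\}.$$
By (3.7) this is at least $e^{-Cn}$. Integrating over $\mathcal E$ proves (3.6), and with it the theorem. ∎

**Proof of Lemma 3.1.** The coordinates will be found by optimizing a Gaussian functional. Bobkov (2011) used an extremal Gaussian position to describe Milman's ellipsoid for a single body. The functional here is different, and takes all scales into account. Put $\sigma=2s/(1+s)\in(0,1)$. Constants depend only on $s$.

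*(a) The functional.* For a body $S$ let
$$V_S(g)=\max_{x\in S}\{\langle g,x\rangle-|x|^2/2\},\qquad\Phi(S)=EV_S(G).$$
The maximizer is the point of $S$ nearest to $g$, and it equals $\nabla V_S(g)$. This map is odd and 1-Lipschitz, and $0\le\nabla^2V_S\le I$ almost everywhere. Put
$$y=\nabla V_S(G),\qquad A=E\,yG^T=E\nabla^2V_S(G),\qquad R=E\,yy^T,\qquad W=A-R.$$
The Gaussian Poincaré inequality gives $E\langle y,v\rangle^2\le E|\nabla^2V_S(G)v|^2\le\langle Av,v\rangle$. Also $\Phi(S)=\operatorname{tr}A-\frac12\operatorname{tr}R$. Therefore

$$0\le R\le A\le I,\qquad0\le W\le A,\qquad E|y|^2\le\operatorname{tr}A\le2\Phi(S). \tag{3.10}$$

The maximizer is unique and depends continuously on the body. So $M\mapsto\Phi(MS)$ is continuously differentiable on invertible matrices, and for symmetric $T$,

$$\frac d{dt}\Phi(e^{tT}S)\Big|_{t=0}=E\langle G-y,Ty\rangle=\operatorname{tr}(TW). \tag{3.11}$$

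If $S\subset S'$, strong concavity gives $E|y-y'|^2\le2(\Phi(S')-\Phi(S))$. Now $W-W'$ is a signed sum of $E(y-y')G^T$, $E(y-y')y^T$ and $Ey'(y-y')^T$. The vectors $G,y,y'$ have covariance at most $I$, so each of these matrices has Hilbert–Schmidt norm at most $(E|y-y'|^2)^{1/2}$. Thus

$$\operatorname{tr}(W-W')^2\le18\,(\Phi(S')-\Phi(S)). \tag{3.12}$$

*(b) The linear part of $y$.* For $\eta>0$ and $0<\delta<1$ there is a function $z$ of $G$ with

$$AG+z\in C_\eta\delta^{-\eta}S,\qquad E\,zG^T=0,\qquad E|z|^2\le\delta^2\Phi(S). \tag{3.13}$$

The device comes from Pisier's bound for the K-convexity constant (Pisier, 1989, chapter 2). Let $y=\sum_{k\ge1}y_k$ be the Hermite expansion, so that $y_1=AG$. For $0\le t\le1$, the Ornstein–Uhlenbeck average $P_ty=\sum t^ky_k$ lies in $S$.

Fix an integer $r\ge1/\eta$. By Vandermonde there are $a_1,\dots,a_r$ such that $\sum_la_l(l/r)^k$ equals $1$ for $k=1$ and $0$ for $2\le k\le r$. Put $a_*=\sum|a_l|\ge1$ and $\tau=(\delta/2a_*)^{1/r}$. The vector $\tau^{-1}\sum_la_lP_{\tau l/r}\,y$ lies in $(a_*/\tau)S$. It equals $AG+\sum_{k>r}e_ky_k$ with $|e_k|\le a_*\tau^r=\delta/2$. With (3.10), this proves (3.13).

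*(c) Critical bodies.* Call $S$ *critical* if $\Phi(\lambda S)\le\lambda^\sigma\Phi(S)$ for all $\lambda>0$. We claim that a critical body with $\varphi=\Phi(S)$ satisfies

$$\operatorname{tr}W=\sigma\varphi,\qquad\operatorname{tr}W^2\ge c_0\varphi. \tag{3.14}$$

The equality follows from (3.11) with $T=I$.

For the inequality, apply (3.13) with $\eta=1-\sigma$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues at most $\delta^2$, and let $\hat y=E[AG+z\mid\Pi G]$. Then $\hat y\in C\delta^{-\eta}S$, and
$$E\langle G,\hat y\rangle=\operatorname{tr}(A\Pi),\qquad E|\hat y|^2\le\operatorname{tr}(A^2\Pi)+\delta^2\varphi\le3\delta^2\varphi.$$
Use $\hat y/\delta$ as a competitor in the definition of $\Phi(C\delta^{-1-\eta}S)$. Since $S$ is critical,
$$\delta^{-1}\operatorname{tr}(A\Pi)-\tfrac32\varphi\le(C\delta^{-1-\eta})^\sigma\varphi.$$
Hence $\operatorname{tr}(A\Pi)\le\big(C\delta^{(1-\sigma)^2}+\frac32\delta\big)\varphi$.

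Fix $\delta$ so that this is at most $\sigma\varphi/2$. Since $W\le A$, we get $\operatorname{tr}(W(I-\Pi))\ge\sigma\varphi/2$. The rank of $I-\Pi$ is at most $2\varphi/\delta^2$. Cauchy–Schwarz gives (3.14) with $c_0=\sigma^2\delta^2/8$.

*(d) A bound from covering numbers.* Let $\Phi(S_1),\Phi(S_2)\le\varphi$, and suppose $N(S_1,tS_2^\circ)\le e^k$ for some real $k\ge0$. We claim that, for $0<\delta<1$,

$$\operatorname{tr}(A_1A_2)\le2\sqrt{\varphi k}+Ct/\delta+3\delta\varphi. \tag{3.15}$$

Intersect $S_1$ with the covering translates to get at most $e^k$ compact cells. Let $x=\nabla V_{S_1}(G)$, and let $\hat x$ be the shortest vector in the first cell containing $x$. Then $|\hat x|\le|x|$ and $x-\hat x\in2tS_2^\circ$. Take $z$ from (3.13) for $S_2$, with $\eta=1$. Then
$$\operatorname{tr}(A_1A_2)=E\langle x,A_2G\rangle=E\langle\hat x,A_2G\rangle+E\langle x-\hat x,A_2G+z\rangle-E\langle x-\hat x,z\rangle.$$
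The second term is at most $Ct/\delta$. The third is at most $3\delta\varphi$ in absolute value.

For the first term, recall that the mean of $G$ given an event of probability $p$ has length at most $\sqrt{2\log(1/p)}$. The Shannon entropy of $\hat x$ is at most $k$, so $E|E[G\mid\hat x]|^2\le2k$. Since $E|\hat x|^2\le2\varphi$ and $0\le A_2\le I$, (3.15) follows.

*(e) The extremal position.* Suppose for now that (3.2) holds for all $t>0$. Define
$$[S]=\sup_{\lambda>0}\lambda^{-\sigma}\Phi(\lambda S).$$
Since $\Phi(\lambda S)\le\min\{m/2,\ \lambda Eh_S(G)\}$, the supremum may be restricted to a compact range of $\lambda$, locally uniformly in $S$. The dilates attaining it are critical.

The quantity $[S]$ is monotone, rotation invariant and homogeneous of degree $\sigma$. Comparison with a segment gives $[S]\ge c(\operatorname{diam}S)^\sigma$. So $[MK]\,[(ML)^\circ]$ is continuous in $M$, is unchanged when $M$ is multiplied by a scalar, and tends to infinity with $\|M\|\,\|M^{-1}\|$. It attains its minimum, and we change coordinates so that this happens at $M=I$.

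Let $\mathcal W_1$ be the compact set of matrices $W/\Phi(S)$, with $S$ ranging over the critical dilates of $K$. Define $\mathcal W_2$ in the same way from $L^\circ$. Take $M=e^{tT}$ with $T$ symmetric. By (3.11) and Danskin's formula for the derivative of a maximum, the logarithm of the product has right derivative
$$\max_{\bar W\in\mathcal W_1}\operatorname{tr}(T\bar W)-\min_{\bar W\in\mathcal W_2}\operatorname{tr}(T\bar W)$$
at $t=0$. This is nonnegative for every $T$, so the convex hulls of $\mathcal W_1$ and $\mathcal W_2$ meet.

There are therefore nonempty finite families $(S_i)_{i\in I_1}$ and $(S_j)_{j\in I_2}$ of critical dilates of $K$ and $L^\circ$, and positive weights, such that

$$\sum_{i\in I_1}w_i\frac{W_i}{\sqrt{\varphi_i}}=\sum_{j\in I_2}w_j\frac{W_j}{\sqrt{\varphi_j}}=:W_*,\qquad\varphi_i=\Phi(S_i). \tag{3.16}$$

We next extract from (3.16) one pair with a large overlap. Put $\kappa_{ij}=\operatorname{tr}(W_iW_j)/\sqrt{\varphi_i\varphi_j}$. By (3.10) and (3.14),

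$$0\le\kappa_{ij}\le\exp\{-\tfrac12|\log\varphi_i-\log\varphi_j|\}. \tag{3.17}$$

If $i,j$ belong to the same family, the bodies are nested. Then (3.12) and (3.14) give
$$2\operatorname{tr}(W_iW_j)\ge c_0(\varphi_i+\varphi_j)-18|\varphi_i-\varphi_j|.$$
In this case $\kappa_{ij}\ge c_0/2$ whenever $|\log\varphi_i-\log\varphi_j|\le\beta:=c_0/36$.

For each integer $l$, let $f_l$ be the total weight of those $i\in I_1$ with $\log\varphi_i\in[l\beta,(l+1)\beta)$. Define $g_l$ in the same way from $I_2$. Squaring each side of (3.16) separately,
$$\operatorname{tr}W_*^2\ge\tfrac{c_0}2\max\{\|f\|_2^2,\|g\|_2^2\}.$$
Let $\kappa$ be the maximum of $\kappa_{ij}$ over $I_1\times I_2$. Multiplying the two sides of (3.16) together and using (3.17),
$$\operatorname{tr}W_*^2\le\sqrt\kappa\sum_{l,l'}f_lg_{l'}e^{-\beta(|l-l'|-1)/4}\le C\sqrt\kappa\,\|f\|_2\|g\|_2.$$
Hence $\kappa\ge c_1>0$.

Let $S_i=\lambda K$ and $S_j=\mu L^\circ$ attain $\kappa$, and put $\varphi=\max(\varphi_i,\varphi_j)$. By (3.17), $\sqrt{\varphi_i\varphi_j}\ge c_1\varphi$. Therefore
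$$\operatorname{tr}(A_iA_j)\ge\operatorname{tr}(W_iW_j)\ge c_1^2\varphi.$$
Apply (3.15) with $\delta=c_1^2/9$, $k=c_1^4\varphi/36$ and $t=\lambda\mu(n/k)^{1/s}$, as (3.2) permits. It gives $t\ge c\varphi$, that is, $\lambda\mu\ge c\,\varphi^{1+1/s}n^{-1/s}$. Since $\sigma(1+1/s)=2$,
$$[K]\,[nL^\circ]=\frac{n^\sigma\varphi_i\varphi_j}{(\lambda\mu)^\sigma}\le Cn^2.$$
After multiplying $K$ and $L$ by a common scalar, both $[K]$ and $[nL^\circ]$ are at most $Cn$.

*(f) Return to entropy.* Let $[S]\le Cn$ and $r>0$. For every $\lambda>0$,
$$Eh_{S\cap rD}(G)\le\Phi(\lambda S)/\lambda+\lambda r^2/2.$$
Choose $\lambda^{2-\sigma}=n/r^2$, so that the right side is at most $C\lambda r^2$. By (A),
$$\log N\big(S\cap rD,\tfrac r4D\big)\le C\lambda^2r^2=Cn(n/r^2)^s.$$
For any bodies $S,S'$, a set $S\cap(x+S')$ lies in a translate of $2(S\cap S')$. Hence
$$N\big(S,\tfrac r2D\big)\le N(S,rD)\,N\big(S\cap rD,\tfrac r4D\big).$$
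Iterating over $r=2^jt\sqrt n$, $j\ge1$, gives $\log N(S,t\sqrt nD)\le Cnt^{-2s}$. This proves (3.3) when (3.2) holds for all $t>0$.

In general, apply this case to $K\cap L$ and $L$, which satisfy (3.2) for all $t>0$. Since $N(K,2(K\cap L))\le N(K,L)\le e^n$, (3.3) follows for $K$. ∎

## 4. Balls that one random sample cannot cover

**Proof of Theorem 3.** Define $k(n)\ge1$ by $8^{k(n)-1}\le n^{\gamma/2}<8^{k(n)}$. Let $\ell_k$ be the largest $\lambda_n$ with $k(n)\le k$. Since $Y$ is not an embedding, there are functionals $\xi_k$ of norm one with
$$P\{|Y(\xi_k)|>4^{-k}/6\}\le2^{-k}/\ell_k.$$
Put $\rho=\sup_k2^{-k}|\xi_k|$. At accuracy $\varepsilon$ only $O(\log(1/\varepsilon))$ of these functionals matter, so $H_\rho(\varepsilon)=O(\log^2(1/\varepsilon))$.

Take $x_k\in\Theta$ with $\xi_k(x_k)\ge2/3$. Choose signs successively so that
$$\Big|\xi_k\Big(\sum_{j\le k}\pm4^{-j}x_j\Big)\Big|\ge\tfrac23\,4^{-k}.$$
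The full sum $\theta$ lies in $\Theta$, and $|\xi_k(\theta)|\ge4^{-k}/3$ for every $k$.

By Borel–Cantelli, almost surely $\max_{i\le\ell_k}|Y_i(\xi_k)|\le4^{-k}/6$ for all large $k$. Hence, for all large $n$,
$$\min_{i\le\lambda_n}\rho(Y_i-\theta)\ge8^{-k(n)}/6\ge n^{-\gamma/2}/48.\qquad∎$$

**Proof of Theorem 1.** Passing to an equivalent norm does not affect the existence of an $s$-uniform law, since $Y$ may be multiplied by a constant.

*Step 1: sufficiency.* Case (i) follows from Theorem 2, with $n$ of order $\varepsilon^{-s}$. In case (iii), any nondegenerate normal law will do.

In case (ii), let $B$ be a Hilbert space and use (3.4) with $\alpha=2$ and $X$ standard white noise. In Step 2 of the proof of Theorem 2, coordinates can then be chosen so that $K=\sqrt nD$ and $Z=G$. By (3.2) and (C), Lemma 3.2 applies to $nL^\circ$ with $r=s<2$. So $P\{G\in CL\}\ge e^{-Cn}$, and (B) gives (3.6).

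*Step 2: two properties of an $s$-uniform law.* By (2.3) and Theorem 3, every $s$-uniform law is an embedding. This proves necessity in (i).

Next we arrange that $Y$ is finite for all the relevant gauges. Let $\mathcal G_s$ be the class of gauges with $\sup_\varepsilon\varepsilon^sH_\rho(\varepsilon)<\infty$. Intersecting covers shows that $\rho=\sup_j\rho_j$ satisfies

$$H_\rho(2\varepsilon)\le\sum_jH_{\rho_j}(\varepsilon). \tag{4.1}$$

Thus if $\rho_j\in\mathcal G_s$, then $\sup_jc_j\rho_j\in\mathcal G_s$ for small enough $c_j>0$.

Consequently some $\rho_0\in\mathcal G_s$ minimizes the probability of $\Omega_0=\{\rho_0(Y)<\infty\}$. By minimality, every $\rho\in\mathcal G_s$ has $\rho(Y)<\infty$ almost surely on $\Omega_0$. Applying (1.2) to $\max(\rho,\rho_0)$ shows that $Y1_{\Omega_0}$ is again $s$-uniform. Replacing $Y$ by this law, we may assume (2.2) together with

$$\rho(Y)<\infty\ \text{ a.s., for every }\rho\in\mathcal G_s. \tag{4.2}$$

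From now on let $s\ge1$, so that $\mathcal G_1\subset\mathcal G_s$.

*Step 3: gauges of exponent one.* Let $\omega_i$ be independent random signs, and put
$$b_k=\sup\Big\{E\Big\|\sum_{i\le k}\omega_i\xi_i\Big\|:\ \xi_i\in B^*,\ \|\xi_i\|\le1\Big\}.$$
Then $b_1=1$, and

$$b_k\le b_{k+1}\le\frac{k+1}k\,b_k,\qquad b_M\ge\tfrac12\sqrt{M/r}\;b_r\quad(r\le M). \tag{4.3}$$

The upper bound comes from averaging the sums that omit one term. The last bound comes from repeating each vector $\lfloor M/r\rfloor$ times and using the inequalities of Jensen and Khintchine.

We claim that there is $C=C(B)$ such that, for any $\xi_k$ in the unit ball of $B^*$,

$$\rho=\sup_k|\xi_k|/b_k\quad\text{satisfies}\quad H_\rho(\varepsilon)\le C/\varepsilon. \tag{4.4}$$

For $M=1,2,4,\dots$, let $\rho_M$ be the maximum over $M\le k<2M$. By (4.1), it suffices to show that

$$H_{\rho_M}(t/M)\le CM\min(t^{-1/2},t^{-3/2}),\qquad t>0. \tag{4.5}$$

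By the theorem of Pisier (1982), either $b_k=k$ for all $k$, or $B^*$ is K-convex. In the first case the left side of (4.5) vanishes for $t\ge1$, and is at most $M\log(C/t)$ for $t<1$.

In the second case, by (C), it suffices to prove the same bound for the entropy in $B^*$ of the absolutely convex hull $S_M$ of $\{\xi_k/b_k:M\le k<2M\}$. We use Maurey's empirical method, as in Carl (1985). A point of $S_M$ is the mean of a random vector with values $0$ and $\pm\xi_k/b_k$. By symmetrization and (4.3), the average of $r\le M$ independent copies has expected error at most
$$\frac{2b_r}{rb_M}\le\frac4{\sqrt{rM}}.$$
This average takes at most $\binom{2M+r}r\le(3eM/r)^r$ values.

For $4\le t\le2\sqrt M$, take $r=\lceil16M/t^2\rceil$. For $t>2\sqrt M$, one ball covers $S_M$. For $t<4$, take $r=M$ and subdivide each ball in the span of $S_M$, at an extra cost of $M\log(12/t)$. This proves (4.5).

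*Step 4: summable tails.* Take $\delta$ from (2.2), and put $\delta'=\delta/24$. There is $\Gamma<\infty$ such that $P\{\rho(Y)>\Gamma\}\le\delta'$ for all gauges of the form (4.4). Otherwise there would be such gauges $\rho_j$ with $P\{\rho_j(Y)>4^j\}>\delta'$, and $\sup_j2^{-j}\rho_j\in\mathcal G_1$ would violate (4.2).

Now use an exhaustion of the kind found in the proof of Nikishin's theorem. Choose $\xi_1,\xi_2,\dots$ successively in the unit ball, and write $E_k=\{|Y(\xi_k)|>\Gamma b_k\}$. At stage $k$, make $P(E_k\setminus\bigcup_{i<k}E_i)$ at least half of its supremum over all choices of $\xi_k$.

Let $\Omega'$ be the complement of $\bigcup_kE_k$, so that $P(\Omega')\ge1-\delta'$. Put
$$Y'=Y1_{\Omega'}/\Gamma,\qquad\pi_k=\sup_{\|\xi\|\le1}P\{|Y'(\xi)|>b_k\}.$$
By construction $\pi_k\le2P(E_k\setminus\bigcup_{i<k}E_i)$. Since $\pi_k$ is nonincreasing,

$$k\pi_k\le\sum_i\pi_i\le2\delta'. \tag{4.6}$$

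*Step 5: $Y'$ has second moments.* Let $v_k=\sup_{\|\xi\|\le1}E\min(|Y'(\xi)|,b_k)^2$. By (4.3),

$$v_k\le1+\sum_{i<k}(b_{i+1}^2-b_i^2)\pi_i\le1+3\sum_{i<k}\pi_i\,b_i^2/i. \tag{4.7}$$

We now bound $b_k^2/k$ by $v_k$. Let $\zeta=\sum_{i\le k}\omega_i\xi_i$, with $\|\xi_i\|\le1$ and the signs independent of $Y$, and suppose $\mu=E\|\zeta\|>0$. The Kahane–Khintchine inequality $E\|\zeta\|^2\le2\mu^2$ and the Paley–Zygmund inequality give $P\{\|\zeta\|\ge\mu/2\}\ge1/8$. By (2.2),
$$P\{|Y(\zeta)|>\delta\mu/2\}\ge\delta/4.$$

For an upper bound, discard the complement of $\Omega'$ and the events $\{|Y'(\xi_i)|>b_k\}$, $i\le k$. By (4.6) they have total probability at most $3\delta'=\delta/8$. Chebyshev's inequality for the sum of truncated terms gives
$$P\{|Y(\zeta)|>\delta\mu/2\}\le\frac\delta8+\frac{4\Gamma^2kv_k}{\delta^2\mu^2}.$$
Hence $b_k^2/k\le C'v_k$, with $C'=32\Gamma^2/\delta^3$.

Substituting in (4.7) gives $v_k\le1+3C'\sum_{i<k}\pi_iv_i$. By Gronwall's inequality and (4.6), the $v_k$ are bounded. Since $b_k\to\infty$, the map $Y'$ is bounded from $B^*$ to $L_2$. By (2.2) it is also bounded below. So $B^*$, and hence $B$, is isomorphic to a Hilbert space. This proves necessity in (ii).

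*Step 6: the case $s\ge2$.* By Step 5 we may take $B$ to be a Hilbert space. Suppose it has an infinite orthonormal sequence $e_k$, and put $\rho(\theta)^2=\sum_k\langle\theta,e_k\rangle^2/k$. A volume estimate in the first $O(\varepsilon^{-2})$ coordinates gives $H_\rho(\varepsilon)=O(\varepsilon^{-2})$.

By (4.2), there is $M<\infty$ with $P\{\rho(Y)^2\le M\}\ge1-\delta$. Then (2.2) gives
$$M\ge\sum_k\frac1kE\big[Y(e_k)^2;\ \rho(Y)^2\le M\big]\ge\delta^3\sum_k\frac1k=\infty.$$
This contradiction proves necessity in (iii). ∎

**Remarks 4.1.** (a) Generalized random elements cannot be avoided. Let $B$ be separable and infinite dimensional, and let $Y$ be $B$-valued. Take $\xi_j$ of norm one vanishing on the first $j$ terms of a dense sequence. Then $\xi_j(Y)\to0$, so $Y$ is not an embedding. Theorem 3 thus shows that Millar's missed funnel persists in a seminorm of very small entropy.

(b) Theorem 2 is not confined to power laws. If $H_\rho(\varepsilon)=O(\log^r(1/\varepsilon))$, as for many classes of analytic functions, the same law has $-\log p_Y(\rho,\varepsilon)=O(\log^r(1/\varepsilon))$. In that case (1.1) holds with $\log\lambda_n=O(\log^rn)$.

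(c) The optimality in (2.3) concerns the order of $\log\lambda_n$. When the entropy grows like a power, (2.1) forces every search law to use exponentially many points. Theorem 1 says when the right exponent can be reached without knowing the distance in advance.
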